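# Probabilistic language learning by erasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An erasing learner strikes hypotheses off a list and can never take a deletion back. Jain, Kinber, Lange, Wiehagen and Zeugmann distinguished six types of such learners. We ask how their power depends on the required probability of success when the learner may toss coins. For class preserving learning of indexed families from text, the probability hierarchy of each type is determined completely. Five types gain power exactly at the probabilities 1/2, 1/3, 1/4, …. The exception is the type that must erase precisely the incorrect hypotheses. It gains power exactly at

$$\tfrac12,\ \tfrac25,\ \tfrac38,\ \tfrac4{11},\ \dots,\ \tfrac n{3n-1},\ \dots\qquad\text{and at every point of }(0,\tfrac13].$$

Above 1/3, probabilistic learners of this type are equivalent to teams of explicitly given size. The families that they can learn with positive probability are those whose inclusion chains have bounded length.

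## 1. Introduction

A learner that works by erasing starts with a list of hypotheses and deletes entries while reading data about an unknown language. The idea goes back to the co-learning of Freivalds, Karpinski and Smith [7] (cf. also [8, 9]). Jain et al. [10] developed it into six learning types, *Arb*, *Min*, *Sub*, *Equal*, *Super* and *All*, according to which hypotheses may or must disappear.

The most literal form of elimination is *Equal*: every false hypothesis is to be deleted, and no true one. Positive data never refute a hypothesis that is too general. A learner must therefore delete such hypotheses without evidence, and it loses if one of them turns out to be the target. For this reason, an indexed family is *Equal*-learnable from text iff none of its languages properly contains another [10].

A decision without evidence invites a coin toss. So we ask:

*How does the power of an erasing learner depend on its probability of success?*

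We know of no earlier treatment of this question, though its analogues for ordinary learners are classical. For function learning in the limit, Pitt [14] showed that power increases exactly at the probabilities $1/k$, $k\ge2$. For finite learning, Freivalds [6] found the values $n/(2n-1)$, $n\ge 2$, and below 1/2 the picture becomes very irregular (cf. [1, 5]). For Popperian finite learning, Ambainis [2] proved that the critical values, read downwards, are well-ordered of type $\varepsilon_0$. Jain and Sharma [11] studied teams of language learners. Closest to our setting are the work of Tabe and Zeugmann [15] on teams for indexed families and that of Meyer [13], who obtained highly structured probability hierarchies for indexed families under monotonicity constraints.

For *Equal* there is an obvious guess. If the longest inclusion chain has $h$ members, then the best probability should be $1/h$, attained by guessing the position of the target. This is right when inclusion is decidable. In general, however, an apparent inclusion may be refuted after the learner has acted on it, and the guess fails. Our results are of three kinds.

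*Characterizations:* A family is *Equal*-learnable with positive probability iff its chains have bounded length (Theorem 2).

*The probability hierarchy:* The critical probabilities of *Equal* form the sequence $n/(3n-1)$, followed by the whole interval $(0,1/3]$ (Theorem 1). One construction gives all the separations, and one simulation shows that there are no others. The threshold 1/3 is the worst case for families whose chains have at most two members (Corollary 5).

*Comparisons:* Deterministic *Equal*-learners gain nothing from hypotheses outside the target family [10]. This remains true for probability $p$ iff $p>1/2$ (Corollary 6). The other five types all have Pitt's hierarchy (Theorem 7).

Section 2 fixes notation. Section 3 treats *Equal*, with definitions in Section 3.1, the characterization in Section 3.2, simulations in Section 3.3, separations in Section 3.4 and class comprising learning in Section 3.5. Section 4 treats the other types, and Section 5 lists open problems.

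## 2. Notations

We follow [10]. In particular, $\subset$ denotes proper inclusion and $\langle\cdot,\cdot\rangle$ is a recursive pairing function. We write $[0,x]$ for $\{0,\dots,x\}$.

A *hypothesis space* is a total recursive function $\psi:\mathbb N^2\to\{0,1\}$. The index $j$ describes $L(\psi_j)=\{x\mid\psi(j,x)=1\}$, abbreviated $L_j$ when $\psi$ is fixed. The least index of $L$ is $min_\psi(L)$. An *indexed family* $\mathcal L$ is a sequence of non-empty languages given in this way. A space is *class preserving* for $\mathcal L$ if it describes exactly the languages of $\mathcal L$, and *class comprising* if it describes at least these.

The *height* of $\mathcal L$ is the supremum of the sizes of its chains under $\subset$. The *rank* of $L\in\mathcal L$ is the same supremum over chains with largest member $L$.

A *text* for $L$ is an infinite sequence $t$ whose set of entries, or *content*, is $L$. Its initial segment of length $y+1$ is $t_y$. An index $j$ is *consistent* with a finite sequence $\sigma$ if $content(\sigma)\subseteq L_j$.

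Finally, $\mu$ is the fair coin measure on infinite binary sequences $\omega$, which we call *runs*.

## 3. Erasing exactly the incorrect hypotheses

### 3.1. Definitions

An *erasing learning machine* (ELM) is an algorithm that reads a text and outputs indices, which are thereby *erased*. Its *actual guess* is the least index not erased so far.

**Definition 1** (Jain et al. [10]). Fix a hypothesis space $\psi$ and a text for $L$. An ELM is *Arb*-successful on this text if there is a least index that it never erases, and this index describes $L$. The other types require in addition that the erased indices be

- (*Min*) exactly those below $min_\psi(L)$;
- (*Sub*) all incorrect for $L$;
- (*Equal*) exactly those incorrect for $L$;
- (*Super*) at least those incorrect for $L$;
- (*All*) all indices but one.

A *probabilistic* ELM also reads a run $\omega$. We say that $\omega$ has erased $j$ *on* the finite sequence $\sigma$ if $j$ is output within the first $|\sigma|$ computation steps on input beginning with $\sigma$. This depends only on $\sigma$ and the first $|\sigma|$ bits of $\omega$.

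**Definition 2.** Let *Lt* be one of the six types.

(1) $\mathcal L\in LtTxt\langle p\rangle$ iff there are a class preserving space and a probabilistic ELM that is *Lt*-successful with probability at least $p$ on every text for every language of $\mathcal L$.

(2) $\mathcal L\in[n,m]LtTxt$ iff there are a class preserving space and $m$ ELMs of which at least $n$ are *Lt*-successful on each such text.

The prefix $C$ indicates that class comprising spaces are allowed.

Thus $[1,1]LtTxt$ is the type $LtTxt$ of [10]. Choosing a team member at random shows that $[n,m]LtTxt\subseteq LtTxt\langle n/m\rangle$.

**Proposition 1** (Jain et al. [10], Theorem 1 and Corollary 2). *$\mathcal L\in EqualTxt$ iff $\mathcal L\in CEqualTxt$ iff $\mathcal L$ has height 1.*

Let
$$S=\{\,n/m\mid n\ge1,\ m\ge 3n-1\,\},$$
where $n$ and $m$ are integers. This set consists of the numbers $n/(3n-1)$ and all rationals in $(0,1/3]$. Our main result is the following.

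**Theorem 1.**

(1) *If $p>1/2$, then $EqualTxt\langle p\rangle=EqualTxt$.*

(2) *If $n\ge1$ and $\frac{n+1}{3n+2}<p\le\frac n{3n-1}$, then $EqualTxt\langle p\rangle=[n,3n-1]EqualTxt$.*

(3) *For $0<q<p\le1$, we have $EqualTxt\langle p\rangle\subset EqualTxt\langle q\rangle$ iff the interval $[q,p)$ meets $S$.*

The proof is completed in Section 3.4. Fig. 1 displays the result.

| Probability $p$ | $EqualTxt\langle p\rangle$ |
|---|---|
| $(1/2,\,1]$ | $EqualTxt$ |
| $(2/5,\,1/2]$ | $[1,2]EqualTxt$ |
| $(3/8,\,2/5]$ | $[2,5]EqualTxt$ |
| $(4/11,\,3/8]$ | $[3,8]EqualTxt$ |
| ⋮ | ⋮ |
| $(0,\,1/3]$ | a different type for every $p$ |

Fig. 1. Summary.

### 3.2. Characterizations

Fix a probabilistic ELM $M$. For a finite set $J$ of indices and $j\in J$, let $\mathrm{Conf}(\sigma,j,J)$ be the set of runs that have erased on $\sigma$ all of $J\setminus\{j\}$, but not $j$. Its measure is a rational number computable from $\sigma$, $j$ and $J$.

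**Lemma 1.** *Suppose that $M$ Equal-learns $\mathcal L$ with probability $p$ in a class comprising space.*

(1) *Let the indices in $J$ describe distinct languages, let $j\in J$, let $t$ be a text for $L_j\in\mathcal L$, and let $q<p$. Then $\mu(\mathrm{Conf}(t_y,j,J))>q$ for almost all $y$.*

(2) *Let $content(\sigma)\subseteq L_{j_1}\subset\dots\subset L_{j_h}$, where these languages belong to $\mathcal L$. Let $G$ be a measurable set of runs that have erased all of $j_1,\dots,j_h$ on $\sigma$. Then $\mu(G)+hp\le1$.*

**Proof.** Every successful run belongs to $\mathrm{Conf}(t_y,j,J)$ for almost all $y$. Hence (1) follows from Fatou's lemma.

For (2), let $q<p$ and $J=\{j_1,\dots,j_h\}$. By (1), there are successive extensions $\sigma_1,\dots,\sigma_h$ of $\sigma$ with $content(\sigma_r)\subseteq L_{j_r}$ such that $G_r=\mathrm{Conf}(\sigma_r,j_r,J)$ has measure greater than $q$. The runs in $G,G_1,\dots,G_{r-1}$ have erased $j_r$ on $\sigma_r$, and those in $G_r$ have not. So $G,G_1,\dots,G_h$ are pairwise disjoint. Now let $q$ tend to $p$. □

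**Lemma 2.**

(1) *If $\mathcal L$ has height at most $h$ and inclusion is decidable in some class preserving space, then $\mathcal L\in[1,h]EqualTxt$. This applies whenever $\mathcal L$ has only finitely many languages.*

(2) *If $\mathcal L$ has infinitely many languages, then it has a one-to-one class preserving space. If moreover $\mathcal L\in EqualTxt\langle p\rangle$, then this is witnessed in such a space.*

**Proof.** (1) Member $r$, for $1\le r\le h$, erases all indices inconsistent with the data and all indices of languages of rank greater than $r$. The latter form an r.e. set. This member succeeds on all languages of rank $r$.

(2) The least indices of the languages in a hypothesis space $\psi$ form an r.e. set. Enumerate it without repetition as $g(0),g(1),\dots$, and put $\psi'_i=\psi_{g(i)}$. A learner for $\psi'$ erases $i$ when the given learner erases $g(i)$. □

Our other teams are obtained by colouring a graph online. Fix a one-to-one class preserving space. A *schedule* is an algorithm that reads a text and issues *requests* $u=0,1,2,\dots$. Request $u$ has an *index* $i_u$ and a *level* $\ell_u\ge i_u$. We require:

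**(R1)** Successive requests for the same index have increasing levels. On a text for $L_i$, the index $i$ is requested infinitely often.

A request $s$ *hits* $j$ if $j\le\ell_s$ and $j\ne i_s$. It should be read as a proposal to erase the indices it hits. Two requests $s<u$ *conflict* if $s$ hits $i_u$.

**Lemma 3.** *Suppose that, as the requests of a schedule appear, one can compute sets $B_u\subseteq\{1,\dots,m\}$ of size $n$ such that conflicting requests receive disjoint sets. Then $\mathcal L\in[n,m]EqualTxt$.*

**Proof.** Member $a$ erases the indices hit by $u$ whenever $a\in B_u$. On a text for $L_i$, some set $B$ is assigned to infinitely many requests for $i$. Its members erase every $j\ne i$. A request that hits $i$ conflicts with a later request for $i$ having the set $B$. So no member of $B$ erases $i$. □

We specify schedules by decidable tests on triples $(t_y,i,\ell)$. In stage $y$, consider $i=0,\dots,y$ in turn, and let $\ell$ be $i$ plus the number of earlier requests for $i$. Issue $(i,\ell)$ if $\ell\le y$, the index $i$ is consistent with $t_y$, and the test is passed. Then (R1) holds provided that, on a text for $L_i$, each pair $(i,\ell)$ with $\ell\ge i$ passes the test for almost all $y$.

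**Theorem 2.** *An indexed family $\mathcal L$ belongs to $EqualTxt\langle p\rangle$ for some $p>0$ iff it has finite height. If its height is $h$, then necessarily $p\le1/h$, and $\mathcal L\in[1,h^2]EqualTxt$.*

**Proof.** *Necessity:* Apply Lemma 1(2) with $G=\emptyset$.

*Sufficiency:* By Lemma 2 we may work in a one-to-one space. There is a non-decreasing recursive function $\lambda$ such that the sets $L_j\cap[0,\lambda(y)]$, $j\le y$, are distinct and contain no chain of size $h+1$. Indeed, every sufficiently large bound has this property, so one can search for it. Use the test

> $L_i\cap[0,\lambda(y)]\subseteq L_j$ for every $j\le\ell$ consistent with $t_y$.

On a text for $L_i$, every $j$ with $L_i\not\subseteq L_j$ eventually becomes inconsistent. So (R1) holds.

Suppose that $s$ is issued in stage $y$ and conflicts with a later request $u$. Then $i_u\le\ell_s\le y$, and $i_u$ is consistent with $t_y$. Therefore
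$$L_{i_s}\cap[0,\lambda(y)]\ \subset\ L_{i_u}\cap[0,\lambda(y)].\tag{1}$$

*Claim. No $h+1$ requests conflict pairwise.*

Otherwise, let $y$ be the stage of the first of them. Their indices are distinct and at most $y$. By (1) and the monotonicity of $\lambda$, their languages form a chain when restricted to $[0,\lambda(y)]$. This contradicts the choice of $\lambda$.

Let $d(u)$ be the greatest length of a subsequence of requests that ends with $u$ and has strictly decreasing indices. Such requests conflict pairwise, so $1\le d(u)\le h$. Requests with equal $d$ have non-decreasing indices. We colour each of these $h$ classes with its own $h$ colours.

If $i_u$ has already occurred in the class, give $u$ the colour of its first occurrence $r$. Any earlier request of the class that conflicts with $u$ has a smaller index. It thus precedes $r$ and conflicts with $r$, so its colour is different.

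If $i_u$ is new in the class, consider the earlier requests of the class that conflict with $u$, and select one for each index. Two selected requests $s<s'$ satisfy $i_s<i_{s'}<i_u\le\ell_s$, so they conflict. By the claim, at most $h-1$ are selected. Hence a colour is left for $u$, and Lemma 3 applies. □

This argument is in the spirit of effective antichain partitions of recursive orders (cf. [12]), although our order need not be recursive.

### 3.3. Simulations

Above probability 1/3 the conflict graph has no triangles, and it can be coloured much more economically. We consider schedules with two further properties.

**(R2)** There are no requests $r<s<u$ with $i_r=i_u$ such that $s$ conflicts with both $r$ and $u$.

**(R3)** No three requests conflict pairwise.

Write $L\prec L'$ if the least number on which these languages differ belongs to $L'$. Property (R2) holds whenever conflicting requests $s<u$ always satisfy $L_{i_s}\prec L_{i_u}$.

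A pair of requests $r<s$ *retires* $j$ if $i_r=j$, the two requests conflict, and $s$ hits $j$. An index $j$ is *live* as long as no pair has retired it and no two conflicting requests have both hit it. By (R2) and (R3), only live indices are requested.

When choosing the sets $B_u$, we always obey the following rule.

*Repetition rule.* If $r$ is the latest earlier request for $i_u$, and no request since $r$ has hit $i_u$, then $B_u=B_r$.

Suppose that the sets $B_s$, $s<u$, have been chosen. For every index $j$ put
$$H_j=\{s<u\mid s\text{ hits }j\},\qquad F_j=\bigcup_{s\in H_j}B_s.$$
The requirement of Lemma 3 is that $B_u\cap F_{i_u}=\emptyset$. Call $j$ *critical* if $u$ hits $j$, $H_j\ne\emptyset$, and $j$ is still live after $u$.

Only in case (d) of the next lemma do critical indices make competing demands on $B_u$, and then there are just two demands.

**Lemma 4.** *Assume (R1)–(R3), and let $i=i_u$. If the repetition rule applies to $u$, with the earlier request $r$, then*

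(a) *every member of $H_i$ conflicts with $r$, and $r\in H_j$ for all critical $j$.*

*If it does not apply, then one of the following holds.*

(b) *There is no critical index.*

(c) *$H_i=\emptyset$, and some request $r<u$ belongs to $H_j$ for all critical $j$.*

(d) *$H_i=\emptyset$, and there is a request $r<u$ whose index $w$ is critical. Every member of $H_w$ conflicts with $r$. Every other critical $j$ satisfies $r\in H_j$ and $F_j=B_r$.*

**Proof.** If $j$ is critical, then no member of $H_j$ conflicts with $u$. That is,
$$s\in H_j\quad\Longrightarrow\quad i_s=i\ \text{ or }\ \ell_s<i.\tag{2}$$

*Case 1: The repetition rule applies.* All members of $H_i$ precede $r$, so they conflict with it. Let $j$ be critical and $s\in H_j$. Either alternative in (2) gives $\ell_s\le\ell_r$. Hence $j\le\ell_r$, and $r\in H_j$. This proves (a).

*Case 2: The rule does not apply, and $H_i\ne\emptyset$.* Let $s$ be the last member of $H_i$. It comes after all earlier requests for $i$, and it conflicts with $u$. Suppose that $j$ is critical. Then $s\notin H_j$, so $j=i_s$ or $j>\ell_s$.

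If $j=i_s$, the pair $s,u$ retires $j$, which is impossible. If $j>\ell_s$, take $r\in H_j$. Then $\ell_r\ge j>\ell_s\ge i$, and (2) gives $i_r=i$. Thus $r<s$, and $r$ hits $i_s$. Now $r,s,u$ violate (R2). This proves (b).

*Case 3: The rule does not apply, and $H_i=\emptyset$.* We may assume that a critical index exists. Let $r$ have maximal level among the requests before $u$, and put $w=i_r$. Then $r\in H_j$ for every critical $j\ne w$. If $w$ is not critical, (c) holds.

Suppose that $w$ is critical. A request $s\in H_w$ after $r$ would satisfy $i_s\le\ell_s\le\ell_r$, so that $r,s$ would retire $w$. Hence all members of $H_w$ precede $r$ and conflict with it. Let $s$ be the last of them.

Let $j\ne w$ be critical. Since $r\in H_j$ and $j$ is live, $H_j\cap H_w=\emptyset$. In particular, $j=i_s$ or $j>\ell_s$. In the first case $s,r$ would retire $j$. So $j>\ell_s\ge w$.

Any $r'\in H_j$ has level greater than $w$ and does not hit $w$. It is therefore a request for $w$. If $r'<s$, then $r'$ hits $i_s$, and $r',s$ retire $w$. Thus $H_j$ consists of requests for $w$ made after $s$. By the repetition rule, all of these have the same set. Hence $F_j=B_r$, and (d) holds. □

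**Theorem 3.**

(1) *Every indexed family of height at most 2 belongs to $[1,3]EqualTxt$.*

(2) *If $n\ge1$ and $p>\frac{n+1}{3n+2}$, then $EqualTxt\langle p\rangle\subseteq[n,3n-1]EqualTxt$.*

**Proof.** In (2) the height is also at most 2, since $p>1/3$. If there are only finitely many languages, Lemma 2(1) gives a team of two. Taking $n$ copies of each member and adding arbitrary machines gives the required teams. Otherwise we work in a one-to-one space.

(1) Use the schedule of Theorem 2 with $h=2$. It satisfies (R2) by formula (1), and (R3) by the claim there. We choose singletons $B_u\subseteq\{1,2,3\}$ and keep $|F_j|\le2$ for all live $j$. Only critical indices can endanger this bound.

In cases (a) and (c), take $B_u=B_r$. In case (b), take any colour outside $F_{i_u}$. In case (d), take a colour from $F_w$. By Lemma 4, these choices avoid $F_{i_u}$ and preserve the bound.

(2) Let $M$ learn $\mathcal L$ with probability $p$, and rescale the measure to $\nu=(3n+2)\mu$. Use the test

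> every $j\le\ell$ with $L_j\prec L_i$ is inconsistent with $t_y$, and $\nu(\mathrm{Conf}(t_y,i,[0,\ell]))>n+1$.

Property (R1) follows from Lemma 1(1), because $L_j\prec L_i$ implies $L_i\not\subseteq L_j$. Conflicting requests $s<u$ satisfy $L_{i_s}\prec L_{i_u}$, which gives (R2).

Let $A_u$ be the set $\mathrm{Conf}(t_y,i_u,[0,\ell_u])$ for the stage $y$ in which $u$ is issued. Conflicting requests have disjoint sets $A_u$. Each of these has $\nu$-measure greater than $n+1$, so (R3) holds.

Put $E_j=\bigcup_{s\in H_j}A_s$. We choose $n$-element sets $B_u\subseteq\{1,\dots,3n-1\}$ and maintain the invariant
$$|F_j|<\nu(E_j)-1\qquad\text{for every live }j\text{ with }H_j\ne\emptyset.\tag{3}$$

Consider a new request $u$, with index $i$. Since $A_u$ is disjoint from $E_i$, we have $\nu(E_i)<2n+1$. Since $i$ is live, $|F_i|\le2n-1$. So at least $n$ members lie outside $F_i$.

An index hit for the first time will satisfy (3), because $n<\nu(A_u)-1$. Again only the critical indices matter. In cases (a) and (c), take $B_u=B_r$. This set avoids $F_i$ and enlarges no critical $F_j$. In case (b), take any $n$ members outside $F_i$.

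In case (d), we have $F_i=\emptyset$, $A_r\cap E_w=\emptyset$, $B_r\cap F_w=\emptyset$ and $|F_w|\ge n$. We imitate the way $M$ has divided its runs. Put
$$\beta=\nu(A_u\cap A_r),\qquad b=\min\{n,\lfloor\beta\rfloor\},$$
and let $B_u$ consist of $b$ members of $B_r$ and $n-b$ members of $F_w$. For $w$ we get
$$|F_w\cup B_u|=|F_w|+b<\nu(E_w)+\beta-1\le\nu(E_w\cup A_u)-1 .$$
For any other critical $j$, we have $|F_j\cup B_u|=2n-b$. If $b=n$, this is less than $\nu(A_u)-1$. Otherwise $b>\beta-1$, and
$$2n-b<2n+1-\beta<\nu(A_r\cup A_u)-1\le\nu(E_j\cup A_u)-1 .$$
Thus (3) is preserved. Lemma 3 completes the proof of both assertions. □

### 3.4. Separations

**Theorem 4.** *Let $n\ge1$ and $m\ge3n-1$. There is an indexed family $\mathcal L_{n,m}$ of finite languages, of height at most $m/n$, that belongs to $[n,m]EqualTxt$ but to no $EqualTxt\langle p\rangle$ with $p>n/m$.*

The construction repeats the following move. A language $W$ is placed below a new chain, which forces some runs to erase that chain. The inclusion is then destroyed, and a new language $V$ is placed below both $W$ and the chain. The runs that learn $V$ must erase both. Whichever runs the learner uses for $V$, one side or the other pays.

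**Proof.** Put $\theta_0=n$ and $\theta_i=im\bmod n$ for $1\le i\le n$, so that $\theta_n=0$. Put $h_0=1$, and define integers $h_1,\dots,h_n$ by
$$2n-\theta_{i-1}+\theta_i+nh_i=m.\tag{4}$$
If $m\ge3n$, then $nh_i\ge n-(n-1)>0$. If $m=3n-1$, then $\theta_i=n-i$ and $h_i=1$. Also $nh_i\le m-n$ in all cases. Summing (4), we obtain
$$1\le h_i\le\frac mn-1,\qquad 2n-1+\sum_{i=1}^nh_i=m.\tag{5}$$

We run infinitely many procedures in parallel. Procedure $e$ works against the $e$th pair $(\psi,M)$ consisting of a partial recursive function of two arguments and a probabilistic ELM. It uses only numbers from the *column* $\{\langle e,x\rangle\mid x\in\mathbb N\}$.

The procedure maintains finitely many finite *sets*, grouped into *blocks*. A set may gain elements but never loses any. Let $Z$ be the set of numbers chosen so far. A *fresh* number is one from the column that is outside $Z$ and exceeds the current time. An index $j$ *matches* a set $X$ if $\psi_j$ is defined on $Z$ and agrees there with the characteristic function of $X$.

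Each set $X$ receives an index $name(X)$, and $J$ is the set of names given so far. The procedure also keeps a finite sequence $\sigma$, initially empty. It has three operations.

*Mark.* In a single step, choose a different fresh number for each block and add it to all sets of that block.

*Create* a block:

1. Wait until $name(X)$ matches $X$ for every existing set $X$.
2. Add the new block.
3. For each new set $X$, search for an index that matches $X$, and call it $name(X)$.

*Confirm* $X$. Search for an extension $\sigma'$ of $\sigma$ with content $X$ such that $\mathrm{Conf}(\sigma',name(X),J)$ has measure greater than $n/m$. This set of runs is the *outcome*. Replace $\sigma$ by $\sigma'$.

**Procedure $e$.** Create a block $C_0=\{W_0\}$, where $W_0$ consists of one fresh number. Then perform the following rounds for $i=0,\dots,n-1$.

(a) Mark. Choose fresh numbers $z_1,\dots,z_{h_{i+1}}$. Create the block $C_{i+1}$ of the sets $W_i\cup\{z_1,\dots,z_r\}$, $1\le r\le h_{i+1}$, and call its least member $W_{i+1}$. Confirm $W_i$, with outcome $P_i$.

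(b) Let $D$ be the present value of $W_i$. Mark. Create a block $\{V_i\}$, where $V_i$ starts with the value $D$. Confirm $V_i$, with outcome $Q_i$.

**End of Procedure $e$.**

A procedure may wait forever, but in any case its sets change only finitely often. The $k$th language of $\mathcal L_{n,m}$ is the final value of the $k$th set added by any procedure. To decide whether $x$ belongs to it, run the construction until that set exists and the time exceeds $x$. So $\mathcal L_{n,m}$ is an indexed family. Languages from different procedures are disjoint and non-empty.

*Claim A. At every time the sets of a procedure are distinct. Apart from the inclusions within the chains $C_i$, the only proper inclusions are:*

- *$W_i\subset Y$ for $Y\in C_{i+1}$, from the addition of $C_{i+1}$ until the next Mark;*
- *$V_i\subset Y$ for $Y\in C_i\cup C_{i+1}$, from the addition of $V_i$ until the next Mark.*

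Mark makes sets of different blocks incomparable and preserves the order within blocks. In (a), the new sets contain $z_1$, so they lie below no old set. An old set lies below a new one iff it is contained in $W_i$, that is, iff it is $W_i$.

In (b), every old set contains a new mark that $V_i$ lacks. Moreover, $V_i$ contains the mark given to $C_i$ in (a), and among the old sets only those in $C_i\cup C_{i+1}$ contain this mark. All of these contain $D$. This proves Claim A. By (5), the height is at most $m/n$.

*Claim B. $\mathcal L_{n,m}\in[n,m]EqualTxt$.*

The family itself is the hypothesis space, and the team members are the residues modulo $m$. For integers $x\le y$, let the *arc* $[x,y)$ consist of the residues of $x,\dots,y-1$. The assignment below is a form of circular colouring (cf. [16]).

While simulating the construction, we attach a growing set $F(X)$ of members to each set $X$. Member $a$ erases the index of $X$ when it becomes inconsistent with the data, or when $a$ enters $F(X)$. Thus $a$ succeeds on $X$ if, in the end, $a\notin F(X)$ and $a\in F(Y)$ for all $Y\supset X$.

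Put $F(V_i)=\emptyset$. For the members $X_1\subset\dots\subset X_{h_i}$ of $C_i$, put
$$F(X_r)=[\alpha_i,\ \beta_i+(r-1)n),$$
where the endpoints are set as follows.

- Initially, $\alpha_0=\beta_0=0$.
- When $C_{i+1}$ is added, $\alpha_{i+1}=in$ and $\beta_{i+1}=(i+1)n$.
- When $V_i$ is added, $\beta_i$ becomes $in+\theta_i$, and $\alpha_{i+1}$ becomes $(i-1)n+\theta_i$.

Since $0\le\theta_i\le n$, the arcs only grow. At all times $\beta_i+h_in-\alpha_i\le m$. This follows from (4) for $i\ge1$, and from $2n\le m$ for $i=0$.

Wherever the procedure stops, each of its languages has $n$ successful members. For $X_r\in C_i$, take the arc $[\beta_i+(r-1)n,\ \beta_i+rn)$. It misses $F(X_r)$ and lies in $F(X_s)$ for $s>r$. By Claim A, further supersets exist only if $X_r=W_i$, the block $C_{i+1}$ has been added, and $V_i$ has not. Then the arc is $[in,(i+1)n)$, which lies in $F(Y)$ for all $Y\in C_{i+1}$.

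For $V_i$, take the arc $[(i-1)n+\theta_i,\ in+\theta_i)$. It lies in both $[\alpha_i,\beta_i)$ and $[\alpha_{i+1},\beta_{i+1})$, hence in $F(Y)$ for all $Y\in C_i\cup C_{i+1}$. This proves Claim B.

Now suppose that $\psi$ is class preserving for $\mathcal L_{n,m}$, and that $M$ learns the family in $\psi$ with probability $p>q=n/m$. Consider the procedure for $(\psi,M)$.

*Claim C. The procedure terminates, and $name(X)$ describes the final value of $X$ for every set $X$.*

Just after a call of Create is completed, all names match their sets, and these are distinct non-empty subsets of the current $Z$. Later marks lie outside this $Z$. Suppose that no further block is ever added. Then the final value of $X$ is the only language of the family with the same trace on this $Z$ as $X$. As $\psi$ is class preserving, $name(X)$ describes it.

It follows that step 1 of Create cannot wait forever. Nor can step 3, since the sets would then be final and would have $\psi$-indices.

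Whenever $X$ is to be confirmed, $content(\sigma)\subseteq X$. If this search went on forever, the sets would be final and the names correct, contrary to Lemma 1(1). So the procedure terminates, and the first paragraph applies to its last call of Create. This proves Claim C.

It remains to count runs. For $1\le i\le n$, put $G_i=P_{i-1}\cup Q_{i-1}$. By the end of round $i-1$, these runs have erased the names of all sets in $C_i$.

Let $1\le i<n$. The runs in $P_i$ have not erased $name(W_i)$ even in round $i$, so $P_i\cap G_i=\emptyset$. Hence
$$\mu(G_i\cup Q_i)\ \ge\ \mu(G_i)+\mu(P_i\cap Q_i)\ \ge\ \mu(G_i)+2q-\mu(G_{i+1}).$$
At the end of round $i$, the runs in $G_i\cup Q_i$ have erased all names of $C_i$, and the content of $\sigma$ lies in the final value of $W_i$. Lemma 1(2), applied to the final values of the sets in $C_i$, gives
$$\mu(G_i)-\mu(G_{i+1})+2q+h_ip\le1\qquad(1\le i<n).$$
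Applied to $C_n$ at the end of round $n-1$, it gives $\mu(G_n)+h_np\le1$. Adding these $n$ inequalities, and using $\mu(G_1)>q$ and (5), we obtain
$$n\ \ge\ \mu(G_1)+2(n-1)q+p\sum_{i=1}^nh_i\ >\ q\Bigl(2n-1+\sum_{i=1}^nh_i\Bigr)=qm=n,$$
a contradiction. □

**Proof of Theorem 1.** Assertion (1) follows from Theorem 2 and Proposition 1. Assertion (2) follows from Theorem 3(2), since a team can be simulated by choosing a member at random.

For (3), if $[q,p)$ meets $S$, then Theorem 4 gives the separation. If it does not, then $q>1/3$. So $q$ and $p$ lie together in $(1/2,1]$ or in one of the intervals of (2), and the two types coincide. □

Let $p(\mathcal L)$ be the supremum of all $p$ with $\mathcal L\in EqualTxt\langle p\rangle$. The whole discrete part of the hierarchy, together with its limit, comes from the least height at which deterministic learning fails.

**Corollary 5.** *On indexed families of height 2, the values of $p(\mathcal L)$ are exactly $1/3$ and the numbers $n/(3n-1)$, $n\ge1$. For these families the supremum is always attained.*

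**Proof.** Theorems 2 and 3 exclude other values and show that the supremum is attained. The family $\mathcal L_{n,3n-1}$ has value $n/(3n-1)$. Its height is at most 2, and is not 1 by Proposition 1.

For the value 1/3, run the procedures for all pairs $(n,3n-1)$ in disjoint columns. The resulting family has height 2. Claim C and the final count in the proof of Theorem 4 apply to it unchanged, for every $n$. □

### 3.5. Class comprising learning

Claim C used that a name cannot leave the family. This is essential, in contrast to Proposition 1.

**Corollary 6.** *For $0<p\le 1$, we have $EqualTxt\langle p\rangle=CEqualTxt\langle p\rangle$ iff $p>1/2$.*

**Proof.** For $p>1/2$, both types consist of the families of height 1, by Lemma 1(2) and Proposition 1.

Let $p\le1/2$ and $h=\lfloor1/p\rfloor\ge2$. Choose $n$ and $m\ge3n-1$ with $1/(h+1)<n/m<p$. For $h=2$ this is possible because $n/(3n-1)$ decreases to 1/3. For $h\ge3$ any rational in that interval will do. Then $\mathcal L_{n,m}\notin EqualTxt\langle p\rangle$, and its height is at most $h$.

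Build a class comprising space as follows. Whenever a procedure changes its collection of sets, give a new index to a copy of the present value of each set. At the same time, *spoil* each of its previous copies by adding a number from another column that exceeds the current time. This defines a hypothesis space. Spoiled copies are not in the family, and the last copies made by each procedure are exactly its languages.

Member $r$ of a team of $h$ erases the spoiled copies, the inconsistent ones, and those whose rank among the copies made with them exceeds $r$. It succeeds on all languages of rank $r$. Hence $\mathcal L_{n,m}\in CEqualTxt\langle1/h\rangle\subseteq CEqualTxt\langle p\rangle$. □

## 4. The remaining types

We now show that *Equal* is the only exceptional type. The proof adapts familiar tools: Pitt's counting argument [14], padding as in [7, 9], and locking sequences [3]. The separating families are standard (cf., e.g., [4]).

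**Theorem 7.** *Let $Lt\in\{Arb,Min,Sub,Super,All\}$, $k\ge1$ and $\frac1{k+1}<p\le\frac1k$. Then*
$$LtTxt\langle p\rangle=[1,k]LtTxt\subset[1,k+1]LtTxt .$$

**Proof.** Let $M$ learn with probability $p$ in the space $\psi$, and consider a text $t$ for $L$.

*Simulation for Min and Sub.* The actual guesses of any run are non-decreasing. Those of a successful run converge to $min_\psi(L)$. In stage $y$, list every index that is the actual guess on $t_y$ with probability greater than $1/(k+1)$.

The entries of a strictly decreasing subsequence of this list come from disjoint sets of runs, so there are at most $k$ of them. Label each entry by the greatest length of a strictly decreasing subsequence ending there. Entries with equal labels are non-decreasing.

Member $d$ erases all numbers below each entry labelled $d$. The index $min_\psi(L)$ is listed infinitely often with some label $d$, so no larger entry has that label. This member is *Min*-successful, hence also *Sub*-successful.

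*Simulation for Arb, Super and All.* In stage $y$, replace each actual guess $j$ by the least index that agrees with $\psi_j$ on $[0,y]$. In a successful run the new guesses converge to $min_\psi(L)$. At most $k$ of them have probability greater than $1/(k+1)$, and from some stage on $min_\psi(L)$ is among these. Keep these indices in $k$ registers, never moving an index while it qualifies.

Use the space $\psi'_{\langle i,x\rangle}=\psi_i$. When register $d$ receives a new index $i$, member $d$ selects a number $\langle i,x\rangle$ that it has not erased. In stage $y$, it erases all numbers up to $y$ except its current selection. The member whose register settles on $min_\psi(L)$ is *All*-successful, hence also *Super*- and *Arb*-successful.

*Separation.* The family $\{\mathbb N\setminus D\mid |D|\le k\}$ has height $k+1$, and it has a one-to-one space with decidable inclusion. In such a space, the team of Lemma 2(1) also witnesses $[1,k+1]$-learnability for *Arb*, *Sub*, *Super* and *All*. The first simulation transfers this to *Min*.

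Conversely, we prove the following by induction on $k$. Given $k$ ELMs, a cofinite language $L$, and $\sigma$ with content in $L$, there is a text extending $\sigma$, for some $L\setminus D$ with $|D|\le k$, on which no machine is *Arb*-successful. This is trivial for $k=0$.

Suppose that $\sigma$ has an extension $\sigma'$ within $L$ such that one machine guesses an index of $L$ on all extensions of $\sigma'$ within $L$. Choose $x\in L\setminus content(\sigma')$, and apply the induction hypothesis to $L\setminus\{x\}$, $\sigma'$ and the other machines. If there is no such $\sigma'$, extend $\sigma$ to a text for $L$ on which each machine guesses incorrectly infinitely often. □

## 5. Conclusions

Among the six types of [10], *EqualTxt* has the simplest deterministic theory. Its characterization mentions neither computability nor hypothesis spaces. With random choices it becomes the only type whose hierarchy differs from Pitt's. Whether some positive probability can be achieved still depends on the inclusion order alone. The best probability does not: it is $1/h$ for height $h$ when inclusion is decidable, but takes infinitely many values already at height 2 in general.

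Three questions remain open.

1. What is the least value of $p(\mathcal L)$ at height $h\ge3$? Theorem 2 gives the lower bound $1/h^2$, which is not sharp for $h=2$.
2. Is every probabilistic *Equal*-learner with rational success probability at most 1/3 matched by a team with the same success ratio?
3. What are the hierarchies for class comprising and for absolute *Equal*-learning?
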